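# Risk Inflation of Ridge Regression via the Subsampled Randomized Hadamard Transform: A Correction with an Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the risk bound of Lu, Dhillon, Foster and Ungar for *Subsampled Randomized Hadamard Transform-Dual Ridge Regression* (SRHT-DRR). **With an absolute constant the bound is false, so it cannot be proved at full strength.** In fixed dimensions, the risk inflation can be arbitrarily large for every realization of the transform. We prove the bound, with its original probability, once its constant is multiplied by a regularized condition number $\gamma$, and we show that the power of $\gamma$ is optimal. Without $\gamma$, the bound holds for the worst-case risk over a ball and for the average risk under an isotropic prior. The proofs are short and invoke no matrix concentration theorem.

## 1 Introduction

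With $n$ observations and $p\gg n$ features, most of the cost of ridge regression (RR) lies in forming the kernel $K=XX^\top$. The SRHT-DRR algorithm of Lu et al. [1] mixes the features at random, keeps $m$ of them ($p_{subs}$ in their notation), and uses the resulting kernel $K_H$. Their Theorem 1 asserts that for every design of rank $k$, with probability at least $1-(\delta+pe^{-k})$, the fixed design risks satisfy

$$R(K_H)\le(1-\Delta)^{-2}R(K),\qquad \Delta=C\sqrt{\frac{k\log(2k/\delta)}{m}}. \tag{1}$$

Here $\Delta<1$ is implicit, and $C$ comes from their embedding lemma, so it does not depend on the data.

Their proof takes the bias term $n\lambda^2Z^\top(M+n\lambda I)^{-2}Z$, where $Z=X\beta$, to be non-increasing in the matrix $M$. This fails because squaring does not preserve the semidefinite order. In Section 4 we show that (1) itself fails, for every $C$.

We therefore prove corrected statements. Theorem 1 is (1) with $C=14\gamma$, where $\gamma$ is at most the condition number of $X$. Theorem 2 is (1) with $C=14$ for every design, when the risk is maximized or averaged over the signal.

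The argument also needs fewer tools than the original. One linear identity controls the bias. The embedding property follows from a Gaussian integral and from swapping a sampled coordinate with an unsampled one.

### 1.1 Related Work

The monotonicity claim is taken in [1] from Bach [2], and the same step appears in [3]. The supplement of the preprint [4] offers a second proof of the risk bound. El Alaoui and Mahoney [5] observed that the bias is not monotone, and repaired the analysis of the Nyström method under a lower bound on $\lambda$. Avron et al. [6] compare the approximate risk with a larger surrogate for the exact risk, and our use of Courant–Fischer for the variance follows theirs. Comparing two ridge solutions through their resolvents is standard [3, 5], and the condition number enters the prediction bounds of [3]. We know of no earlier counterexample to (1).

The embedding lemma of [1] rests on Tropp's analysis [7]. That analysis uses Ledoux's convex concentration inequality, a matrix Chernoff bound derived from Lieb's theorem, and the Gross–Nesme comparison of sampling with and without replacement. We need none of these, but the ideas that replace them are not ours. The Gaussian integral is used by Hsu, Kakade and Zhang [8]. The swap is Stein's method of exchangeable pairs, applied to concentration by Chatterjee [9] and to matrices by Mackey et al. [10]. Our Lemma 4 specializes their method to a single moment recursion, and the trace inequality in its proof is a case of their Lemma 3.4.

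## 2 Ridge Regression via SRHT

This section fixes notation for the two estimators and states the one probabilistic fact behind the upper bounds. Norms are Euclidean or spectral unless marked otherwise.

### 2.1 Ridge Regression

Let $X\in\mathbb R^{n\times p}$ have rank $k\ge1$ and thin SVD $X=U\Sigma V^\top$, with singular values $s_1\ge\dots\ge s_k>0$. We observe $Y=X\beta+\epsilon$, where $\epsilon$ has mean zero and covariance $\sigma^2I$. For $\lambda>0$ put $\mu=n\lambda$. The minimizer of $\frac1n\|Y-Xw\|^2+\lambda\|w\|^2$ has fitted values $K(K+\mu I)^{-1}Y$.

### 2.2 Definition and Properties of SRHT

Let $p$ be a power of two and $1\le m<p$. The SRHT is $\Theta=\sqrt{p/m}\,P_SHD$, where

- $P_S$ restricts a vector to a uniformly random $m$-subset $S$ of its coordinates;
- $H$ is the orthogonal Walsh–Hadamard matrix, with entries $\pm p^{-1/2}$;
- $D$ is a diagonal matrix of independent uniform signs.

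The objects $S$, $D$ and $\epsilon$ are independent. From now on $0<\delta<1$ and

$$\Delta=14\sqrt{\frac{k\log(2k/\delta)}{m}}.$$

**Lemma 1.** *Let $V\in\mathbb R^{p\times k}$ have orthonormal columns, and set $G=V^\top\Theta^\top\Theta V$. If $\Delta<1$, then $\|G-I\|\le\Delta$ with probability at least $1-(\delta+pe^{-k})$.*

The Supplementary Material below gives the full proof.

### 2.3 The Algorithm

SRHT-DRR [1] runs dual ridge regression on the compressed design $X_H=X\Theta^\top$. Its kernel is $K_H=X_HX_H^\top$, and its fitted values are $K_H(K_H+\mu I)^{-1}Y$.

## 3 Theory

We first translate Lemma 1 into a statement about kernels. Everything after that is deterministic.

**Corollary 1.** *If $\Delta<1$, then with probability at least $1-(\delta+pe^{-k})$,*

$$K_H-K=XFX^\top\quad\text{for a symmetric $F$ with }\|F\|\le\Delta. \tag{2}$$

*On this event $(1-\Delta)K\preceq K_H\preceq(1+\Delta)K$, and the nonzero eigenvalues of $K_H$ are $t_1s_1^2,\dots,t_ks_k^2$ with $|t_i-1|\le\Delta$.*

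*Proof.* Take $F=V(G-I)V^\top$ and use $XVV^\top=X$. The semidefinite bounds follow from $-\Delta I\preceq F\preceq\Delta I$, and the eigenvalue bounds from the Courant–Fischer formula. $\square$

### 3.1 Risk Function for Ridge Regression

For $M\succeq0$, let $R_\beta(M)=\frac1n\mathbb E_\epsilon\|M(M+\mu I)^{-1}Y-X\beta\|^2$. Then $R_\beta(K)$ is the risk of RR, and $R_\beta(K_H)$ is the risk of SRHT-DRR given $\Theta$. These are the quantities in (1).

**Lemma 2.** *We have $nR_\beta(M)=\|b(M)\|^2+\sigma^2v(M)$, where*

$$b(M)=\mu(M+\mu I)^{-1}X\beta,\qquad v(M)=\operatorname{Tr}[M^2(M+\mu I)^{-2}].$$

*Proof.* The prediction error is $-b(M)+M(M+\mu I)^{-1}\epsilon$. Expand its squared norm and take expectations. $\square$

We write $b=b(K)$ and $b_H=b(K_H)$. For $x\ge 0$ and $t>0$ we have $\frac{tx}{tx+\mu}\le\max(1,t)\frac{x}{x+\mu}$. So on the event (2),

$$v(K_H)\le(1+\Delta)^2v(K)\le(1-\Delta)^{-2}v(K). \tag{3}$$

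### 3.2 Risk Inflation Bounds

Define the regularized condition number

$$\gamma=\max\{1,\ \|X\|\,\|(K+\mu I)^{-1}X\|\}=\max\Big\{1,\ \max_i\frac{s_1s_i}{s_i^2+\mu}\Big\}.$$

**Theorem 1.** *Suppose $\gamma\Delta<1$. With probability at least $1-(\delta+pe^{-k})$, for all $\beta$ and $\sigma$,*

$$R_\beta(K_H)\le(1-\gamma\Delta)^{-2}R_\beta(K).$$

*Proof.* Assume (2). Both $(K+\mu I)b$ and $(K_H+\mu I)b_H$ equal $\mu X\beta$, so

$$b=b_H+(K+\mu I)^{-1}XFX^\top b_H.$$

The last term has norm at most $\gamma\Delta\|b_H\|$. Hence $\|b_H\|\le(1-\gamma\Delta)^{-1}\|b\|$. Combine this with (3) and Lemma 2. $\square$

**Remark 1.** Always $\gamma\le s_1/s_k$ and $\gamma\le\max\{1,s_1/(2\sqrt\mu)\}$. So (1) holds with $C=14$ when $n\lambda\ge\|K\|/4$, or when the nonzero singular values coincide. In general, $m\ge784\,\gamma^2k\log(2k/\delta)$ gives inflation at most $4$ with the stated probability.

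The next theorem places no condition on the spectrum or on $\lambda$.

**Theorem 2.** *Suppose $\Delta<1$. With probability at least $1-(\delta+pe^{-k})$, the following hold for all $\lambda>0$ and all $\sigma$.*

*(a) For every $r\ge0$,*
$$\sup_{\|\beta\|\le r}R_\beta(K_H)\le(1-\Delta)^{-2}\sup_{\|\beta\|\le r}R_\beta(K).$$

*(b) For every prior on $\beta$ with $\mathbb E\beta\beta^\top=\tau^2I$,*
$$\mathbb E_\beta R_\beta(K_H)\le(1-\Delta)^{-2}\,\mathbb E_\beta R_\beta(K).$$

*(c) For every $\beta$,*
$$\sqrt{R_\beta(K_H)}\le(1-\Delta)^{-1}\Big(\sqrt{R_\beta(K)}+\tfrac\Delta2\sqrt\lambda\,\|\beta\|\Big).$$

*Proof.* Assume (2). Write $b=T\beta$ and $b_H=T_H\beta$, where $T=\mu(K+\mu I)^{-1}X$ and $T_H=\mu(K_H+\mu I)^{-1}X$. Let $f(x)=\mu^2x/(x+\mu)^2$. Since $K\preceq(1-\Delta)^{-1}K_H$,

$$TT^\top=f(K),\qquad T_HT_H^\top\preceq(1-\Delta)^{-1}f(K_H).$$

Also $f(t_is_i^2)\le\max(t_i,1/t_i)f(s_i^2)\le(1-\Delta)^{-1}f(s_i^2)$. Taking largest eigenvalues and traces gives

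$$\|T_H\|\le(1-\Delta)^{-1}\|T\|,\qquad \|T_H\|_{\rm F}\le(1-\Delta)^{-1}\|T\|_{\rm F}.$$

The supremum of $\|T\beta\|^2$ over the ball is $r^2\|T\|^2$, and its prior mean is $\tau^2\|T\|_{\rm F}^2$. The same holds for $T_H$. Together with (3), this proves (a) and (b).

For (c), note that

$$b-b_H=(K_H+\mu I)^{-1}(K_H-K)b=T_HF\,X^\top(K+\mu I)^{-1}X\beta.$$

Here $\|X^\top(K+\mu I)^{-1}X\|\le1$, and $f\le\mu/4$ gives $\|T\|\le\sqrt\mu/2$. Therefore

$$\|b_H\|\le\|b\|+\frac{\Delta\sqrt\mu\,\|\beta\|}{2(1-\Delta)}.$$

Since $\sqrt{nR_\beta(M)}$ is the length of the planar vector $(\|b(M)\|,\sigma\sqrt{v(M)})$, the triangle inequality and (3) finish the proof. $\square$

**Remark 2.** The synthetic experiments in [1] draw $\beta$ from a standard Gaussian, which is a prior covered by (b).

## 4 Counterexamples

Both examples use $X=[\,\Sigma\ \ 0\,]$ with $\Sigma$ an $n\times n$ diagonal matrix and $2\le n\le m<p$. Then $K_H=\Sigma G\Sigma$, where $G$ is the leading $n\times n$ block of $\Theta^\top\Theta$. The entries of $\Theta$ are $\pm m^{-1/2}$, so $G_{ii}=1$ and $|G_{ij}|\le1$.

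The first column of $H$ is constant and the second alternates in sign. So if $N$ counts the odd indices in $S$, the entry $g=G_{12}$ satisfies

$$|g|=|2N-m|/m. \tag{4}$$

In particular, $|g|\ge1/m$ whenever $m$ is odd.

### 4.1 Fixed Regularization

**Theorem 3.** *Fix $n,m,p$ as above and any $\Gamma\ge1$. There are a design of rank $n$, a unit vector $\beta$, and $\lambda,\sigma>0$ for which $\gamma=\Gamma$ and the following hold.*

*(a) If $m$ is odd, then $R_\beta(K_H)/R_\beta(K)\ge\gamma^2/m^2$ for every realization of $\Theta$.*

*(b) If $64\le m\le p/2$, then $R_\beta(K_H)/R_\beta(K)\ge\gamma^2/(64m)$ with probability at least $1/2$.*

*Proof.* Take $L=2\Gamma$, $\mu=1$, $\beta=e_1$, and $\Sigma=\operatorname{diag}(L,1,\eta,\dots,\eta)$ with $0\le\eta\le1$. The function $s/(s^2+1)$ is largest at $s=1$, so $\gamma=L/2=\Gamma$.

First let $\eta=\sigma=0$. Only two coordinates matter, and in them

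$$b=\frac{L}{L^2+1}\binom10,\qquad
b_H=\begin{pmatrix}L^2+1&Lg\\ Lg&2\end{pmatrix}^{-1}\binom L0=\frac{L}{2(L^2+1)-L^2g^2}\binom{2}{-Lg}.$$

The last denominator lies in $(0,2(L^2+1)]$. So the risk ratio is at least $(4+L^2g^2)/4=1+\gamma^2g^2$.

The ratio is continuous in $(\eta,\sigma)$, and $\Theta$ takes finitely many values. We can therefore fix $\eta,\sigma>0$ so small that the ratio is at least $\gamma^2g^2$ for every $\Theta$. The design now has rank $n$, and (4) gives (a).

For (b), use the standard bounds $\binom aj\le2^a/\sqrt a$ and $\binom p{p/2}\ge2^p/\sqrt{2p}$. The hypergeometric variable $N$ then satisfies

$$\mathbb P(N=j)=\binom mj\binom{p-m}{p/2-j}\Big/\binom p{p/2}\le\sqrt{\frac{2p}{m(p-m)}}\le\frac2{\sqrt m}.$$

By (4), the event $|g|<1/(8\sqrt m)$ allows at most $\sqrt m/8+1$ values of $N$. Its probability is at most $1/4+2/\sqrt m\le1/2$. $\square$

**Corollary 2.** *There is no absolute constant $C$ for which (1) holds with the stated probability.*

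*Proof.* Given $C$, take $\delta=1/4$, $n=k$ a power of two, $m=k^2+1$ and $p=k^3$. For large $k$ we have $C\sqrt{k\log(8k)/m}\le1/2$ and $pe^{-k}\le1/4$. Then (1) claims a risk ratio at most $4$ with probability at least $1/2$. But Theorem 3(a) with $\Gamma=3m$ gives a ratio at least $9$ with probability one. $\square$

**Remark 3.** In the range of Theorem 3(b), inflation at most $4$ with probability above $1/2$ requires $m\ge\gamma^2/256$. So the power of $\gamma$ in the sample size of Remark 1 cannot be lowered.

### 4.2 Tuned Regularization

The failure persists when each method uses its own best $\lambda$.

**Proposition 1.** *Let $m$ be odd, $\Sigma=\operatorname{diag}(L,1,\dots,1)$, $\beta=\sqrt L\,e_1$ and $\sigma=1$. For every $\Theta$ with $G$ invertible, and in particular on the event of Lemma 1,*

$$\liminf_{L\to\infty}\ \frac{\inf_{\lambda>0}R_\beta(K_H)}{\inf_{\lambda>0}R_\beta(K)}\ge n.$$

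*Proof.* For RR, the choice $\mu=L^{1/4}$ gives $\|b\|\le L^{-1/4}$ and $v(K)\to1$. Thus $nR_\beta(K)\to1$.

For SRHT-DRR, consider any sequence of pairs $(L,\mu)$ with $L\to\infty$ along which the risk is bounded. It suffices to show that $v(K_H)\to n$. The vector $w=b_H$ is bounded and solves

$$(\Sigma G\Sigma+\mu I)w=\mu L^{3/2}e_1.$$

The second row gives $Lgw_1=O(1+\mu)$. Since $g\ne0$, the first row then gives

$$\mu L^{3/2}=L^2w_1+O(L+\mu)=O(L(1+\mu)).$$

Hence $\mu\to0$. Because $K_H\succeq\lambda_{\min}(G)I$ for $L\ge1$, it follows that $v(K_H)\to n$. $\square$

## 5 Conclusion

SRHT-DRR nearly preserves the eigenvalues of the kernel, but it can leak a strong signal into a weak direction, where the penalty shrinks it. This rules out a relative risk bound that is uniform over designs and signals. The bound of [1] holds for each signal once $\Delta$ is replaced by $\gamma\Delta$, and it holds unchanged for worst-case and average risk.

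# Supplementary Material

## 1 Properties of SRHT

Let $u_j^\top$ be the $j$th row of $\sqrt p\,HDV$. Since $HD$ is orthogonal,

$$\sum_{j=1}^pu_ju_j^\top=pI,\qquad G=\frac1m\sum_{j\in S}u_ju_j^\top.$$

Lemma 1 follows from one lemma about the signs and one about the sample.

**Lemma 3 (Row norms).** *With probability at least $1-pe^{-k}$, we have $\|u_j\|^2\le6k$ for all $j$.*

*Proof.* For fixed $x\in\mathbb R^k$,

$$\mathbb E\,e^{x^\top u_j}=\prod_i\cosh((Vx)_i)\le e^{\|x\|^2/2}.$$

Put $x=\xi/\sqrt2$ and average over a standard Gaussian vector $\xi$. This gives $\mathbb E\,e^{\|u_j\|^2/4}\le\mathbb E\,e^{\|\xi\|^2/4}=2^{k/2}$. By Markov's inequality, $\mathbb P(\|u_j\|^2>6k)\le2^{k/2}e^{-3k/2}\le e^{-k}$. Sum over $j$. $\square$

**Lemma 4 (Moments for row sampling).** *Let $A_1,\dots,A_p$ be fixed symmetric $k\times k$ matrices with $0\preceq A_j\preceq\rho I$ and $\sum_jA_j=pI$. Put $W=\sum_{j\in S}A_j-mI$. For every integer $q\ge1$ with $2q\rho\le m$,*

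$$\phi_q:=\mathbb E\operatorname{Tr}W^{2q}\le k\,(10q\rho m)^q.$$

*Proof.* Swapping $i\in S$ with $j\notin S$ produces a set $S'$ and changes $W$ to $W'=W-A_i+A_j$. We have $\sum_{i\in S}A_i=W+mI$, $\sum_{j\notin S}A_j=(p-m)I-W\preceq pI$, and

$$(A_i-A_j)^2\preceq2A_i^2+2A_j^2\preceq2\rho(A_i+A_j).$$

Summing over all swaps therefore gives

$$\frac1p\sum_{i\in S,\,j\notin S}(W-W')=W,\qquad \frac1p\sum_{i\in S,\,j\notin S}(W-W')^2\preceq2\rho(W+2mI). \tag{5}$$

Next, the mean of the convex function $t^{2q-2}$ on an interval is at most the average of its endpoint values. So for real $x,y$,

$$(x-y)(x^{2q-1}-y^{2q-1})\le q\,(x-y)^2(x^{2q-2}+y^{2q-2}).$$

Let $(x,z)$ and $(y,z')$ run over the eigenpairs of $W$ and $W'$ in orthonormal eigenbases. Multiply by $(z^\top z')^2$ and sum. Since $\operatorname{Tr}[W^aW'^b]=\sum x^ay^b(z^\top z')^2$, we get

$$\operatorname{Tr}[(W-W')(W^{2q-1}-W'^{2q-1})]\le q\operatorname{Tr}[(W-W')^2(W^{2q-2}+W'^{2q-2})]. \tag{6}$$

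Write $\langle\,\cdot\,\rangle=\frac1p\,\mathbb E\sum_{i\in S,j\notin S}\operatorname{Tr}[\,\cdot\,]$. The map $(S,i,j)\mapsto(S',j,i)$ is a bijection and $S$ is uniform, so exchanging $W$ and $W'$ leaves $\langle\,\cdot\,\rangle$ unchanged. With $c=2q\rho$, this symmetry, (5) and (6) give

$$\begin{aligned}
\phi_q&=\langle(W-W')W^{2q-1}\rangle=\tfrac12\langle(W-W')(W^{2q-1}-W'^{2q-1})\rangle\\
&\le q\,\langle(W-W')^2W^{2q-2}\rangle\le\mathbb E\operatorname{Tr}[(cW+2cmI)W^{2q-2}].
\end{aligned}$$

The last step uses $W^{2q-2}\succeq0$. Finally $cW\preceq\frac12(W^2+c^2I)$ and $c\le m$, so

$$\phi_q\le(c^2+4cm)\,\phi_{q-1}\le10q\rho m\,\phi_{q-1}.$$

Iterate down to $\phi_0=k$. $\square$

*Proof of Lemma 1.* Condition on any $D$ for which the conclusion of Lemma 3 holds. Take $A_j=u_ju_j^\top$, $\rho=6k$ and $q=\lceil\log_2(k/\delta)\rceil$, so that $W=m(G-I)$. Since $q\le\log_2(2k/\delta)$ and $196\log2>120$, we have $20q\rho\le m\Delta^2\le m$. Lemma 4 and Markov's inequality give

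$$\mathbb P\big(\|G-I\|>\Delta\mid D\big)\le\frac{\phi_q}{(m\Delta)^{2q}}\le k\Big(\frac{10q\rho}{m\Delta^2}\Big)^q\le k2^{-q}\le\delta.$$

The excluded values of $D$ have probability at most $pe^{-k}$. $\square$
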